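# Even When Sure, Abstain: The Impact of Dimension on Abstention in Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier facing strategic agents can protect itself by declining to decide. Alkarmi, Huang and Liu modeled this as a Stackelberg game and showed that optimal abstention is never worse than no abstention. We determine how much better it is. If agents can move their features a Euclidean distance $K$ in $\mathbb R^d$, abstention reduces their effective reach to about $K/\sqrt d$, wherever the classifier's positive region is not too thin. This gives a two-sided estimate of the advantage of abstention for every classifier, distribution and abstention cost. For any linear classifier and any $\Lambda$-Lipschitz posterior, in the usual range of abstention costs, the optimal loss exceeds the optimal loss against *truthful* agents by at most $5\Lambda K/\sqrt d$. If the principal also chooses the classifier and the posterior has Hölder smoothness $\alpha\le2$, the excess is $O((K/\sqrt d)^\alpha)$. Both rates are optimal up to absolute constants. Abstaining only when confidence is low can be worse by a factor of order $\sqrt d$.

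## 1 Introduction

Classifiers decide which messages reach an inbox, which programs may run, and which loans are approved. They usually rely on many features, and the party being classified can often alter any of them. A malware author can repack a binary, and a borrower can rearrange accounts before applying. Each extra feature seems to favor the manipulator, who gains another direction in which to move. We show that for a given Euclidean manipulation budget, the worst-case harm instead decreases with the dimension.

Strategic classification treats such situations as a game in which a principal commits to a rule and agents respond [9]. When the principal wants to accept a halfspace, a shift of the decision boundary cancels the manipulation [9,13,15]. For other regions this fails. Trachtenberg and Rosenfeld [16] showed that small, narrow or sharply curved positive regions cannot be implemented by any classifier, so that accuracy is lost even with an unrestricted model class. Other work uses randomized rules in one dimension [3], or finds the optimal rule when some features are free to change and the rest are immutable [17].

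Abstention has its own literature, going back to Chow [6]; see also [7,8]. Alkarmi, Huang and Liu [1] joined the two subjects. Their main theorem [1, Theorem 3.1] says that, for a fixed classifier, optimal abstention does not increase the loss. It does not estimate the improvement. They solve a one-dimensional example with threshold abstention, examine the remaining harm by simulation, and leave the multi-dimensional case open, naming linear classifiers with Gaussian features. Their later work [10,11] turns to sequential models in which agents can also improve.

We keep the model of [1], with its quadratic cost, and optimize over all abstention functions in any dimension $d\ge 2$. Let $K$ be the largest distance an agent is willing to move. We obtain three results.

1. For every classifier, distribution and abstention cost, the advantage of abstention lies between $\Gamma-\mathcal E$ and $\Gamma$ (Theorem 3.1). Here $\Gamma$ is the advantage available to a principal who sees true features. The error $\mathcal E$ comes from a layer of width about $K/\sqrt d$ around the agents worth accepting, and from agents who can barely reach the positive region.
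2. Optimal abstention nearly matches a stronger benchmark, the optimal loss *with* abstention against *truthful* agents. For a $\Lambda$-Lipschitz posterior, the direct bound on the gap is $O(\Lambda K)$. We improve it to $O(\Lambda K/\sqrt d)$ for a class of classifiers that includes all linear ones (Theorem 3.2). Smoother posteriors give rates down to $K^2/d$ (Theorem 3.3), and separated classes give exponential decay (Corollary 3.1).
3. The Lipschitz and Hölder rates are optimal up to absolute constants, and the exponential rate has the optimal exponent. Confidence thresholds gain nothing from the dimension in the worst case (Theorem 5.1).

We know of no earlier distribution-free bound on the harm of manipulation that improves with the dimension, with or without abstention. Our construction borrows two ideas from geometry. One is random covering [14], which also produces a factor $\sqrt d$ in the Euclidean partitions of Charikar et al. [5]. The other is the midpoint argument that Arias-de-Reyna, Ball and Villa [2] used to prove concentration of measure.

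Section 2 recalls the game. Section 3 gives the upper bounds, and Section 4 applies them to linear classifiers. Section 5 gives the lower bounds, and Section 6 concludes. Proofs not given in the text are in the appendices.

## 2 Problem Formulation

An agent has a feature vector $x$ in a Borel set $\mathcal X\subseteq\mathbb R^d$, $d\ge2$, and a label $y\in\{0,1\}$, with joint law $\mathcal D$. Let $\mu$ be the law of $x$ and $\eta(x)=\Pr[y=1\mid x]$ the posterior. The principal announces a classifier $f$ and an abstention function $r$, both Borel maps $\mathcal X\to\{0,1\}$, where $r=0$ means abstaining. The agent reports a point $\hat x\in\mathcal X$ that maximizes
$$U(z\mid x)=f(z)r(z)-\gamma\|z-x\|^2 .$$
The principal's loss is
$$L(f,r)=\mathbb E\big[l(f(\hat x),y)\,r(\hat x)+c\,(1-r(\hat x))\big].$$
Here $c\in[0,1]$, correct predictions cost nothing, and the errors cost $l_{01}=l(0,1)$ and $l_{10}=l(1,0)$, both in $(0,1]$. The agent's *reach* is $K=1/\sqrt\gamma$.

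Write $L^*(f)=\inf_rL(f,r)$ for the optimal loss with abstention, and $L_{\rm no}(f)=L(f,1)$ for the loss without it. The theorem of [1] is $L^*(f)\le L_{\rm no}(f)$. Let $L_{\rm tr}(f)$ be the optimal loss with abstention when all agents report truthfully. Following [1, Section 5.2], the *harm* of manipulation is
$$H(f)=L^*(f)-L_{\rm tr}(f).$$

We write $B(x,K)$ for the closed ball and $S^\varepsilon$ for the open $\varepsilon$-neighborhood of $S$ in $\mathbb R^d$. Also $t_\pm=\max(\pm t,0)$ and $\mathbb E[\varphi;S]=\int_S\varphi\,d\mu$.

## 3 The Value of Abstention for a Fixed Classifier

We first express the loss in terms of the agents who obtain a positive decision. We then show that the principal has fine control over this set, and compare the result with the truthful optimum.

### 3.1 Agent's Best Response and the Set of Winners

Let $P=\{f=1\}$, and call $A=\{fr=1\}\subseteq P$ the *acceptance set*. As in [1, Section 3.1], an agent obtains a positive decision exactly when it belongs to the set of *winners*
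$$W(A)=\{x\in\mathcal X: B(x,K)\cap A\ne\emptyset\}.$$
All other agents report truthfully. The set $W(A)$ is analytic, hence $\mu$-measurable.

The loss does not depend on which accepted point a winner uses, so it is well defined even if no nearest one exists. The upper bounds in this section use countable acceptance sets. By dominated convergence they are approached by finite ones, for which best responses exist.

Put $a=l_{10}(1-\eta)$ and $b=l_{01}\eta$, the conditional losses of a positive and a negative decision. Define
$$m=\begin{cases}c&\text{on }P,\\ \min(b,c)&\text{off }P,\end{cases}\qquad\qquad g=m-a\in[-1,1].$$

**Lemma 3.1.** *The least loss among abstention functions with acceptance set $A$ is $L(A)=\mathbb E[m]-\mathbb E[g;W(A)]$.*

*Proof.* A winner costs $a$. Any other agent stays at a point outside $A$. If that point is in $P$, the principal abstains and pays $c$. Off $P$, the value of $r$ does not affect incentives, so the principal can pay $\min(b,c)$, as observed in [1, Theorem 3.2]. ∎

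Thus $g(x)$ is the principal's gain from letting $x$ win. For $V\subseteq\mathcal X$, let
$$L_V=\mathbb E[m]-\mathbb E[g_+;V].$$
This is the loss of a principal who sees true features and chooses the winners freely from $V$. Minimizing pointwise gives $L_{\rm tr}(f)=L_P$. By Lemma 3.1,
$$L(A)-L_V\le\mathbb E[g_+;V\setminus W(A)]+\mathbb E[g_-;W(A)].\tag{1}$$

### 3.2 Principal's Expected Loss and the Size of the Advantage

Let $R=W(P)$ be the set of winners without abstention. Every winner under any $r$ lies in $R$, so $L^*(f)\ge L_R$. Since $L_{\rm no}(f)=\mathbb E[a;R]+\mathbb E[b;\mathcal X\setminus R]$, the advantage of abstention is at most
$$\Gamma:=L_{\rm no}(f)-L_R=\mathbb E[g_-;R]+\mathbb E[(b-c)_+;\mathcal X\setminus R].$$
How much of $\Gamma$ can be obtained depends on the room that $f$ leaves for accepted points.

**Definition 3.1.** The *thickness* of $f$ at $x$ is
$$\theta_f(x)=\frac{\operatorname{vol}(P\cap B(x,K))}{\operatorname{vol}B(x,K)}.$$
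Let $V_\theta=\{x\in\mathcal X:\theta_f(x)\ge\theta\}$. We call $f$ *$\theta$-thick* if $\mu(P\setminus V_\theta)=0$.

On $\mathcal X=\mathbb R^d$, a classifier whose negative region is convex is $\frac12$-thick, by the separating hyperplane theorem. This includes every linear classifier. A monotone classifier that depends on $k$ features is $2^{-k}$-thick, because $P$ contains an orthant in those features at each of its points.

**Theorem 3.1.** *Let $f$, $\mathcal D$ and $c$ be arbitrary. Let $\theta\in(0,1]$ and $\varepsilon\in(0,2K)$ satisfy*
$$\rho:=\frac1\theta\Big(1-\frac{\varepsilon^2}{4K^2}\Big)^{d/2}<1.\tag{2}$$

*(i) For every Borel set $S\subseteq V_\theta$, there is a finite acceptance set $A\subseteq P$ with*
$$\mu\big(S\setminus W(A)\big)+\mu\big(W(A)\setminus S^\varepsilon\big)\le\rho\ln(e/\rho).\tag{3}$$

*(ii) With $S=V_\theta\cap\{g>0\}$,*
$$\Gamma-\mathcal E\ \le\ L_{\rm no}(f)-L^*(f)\ \le\ \Gamma,$$
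*where $\mathcal E=\mathbb E[g_+;R\setminus V_\theta]+\mathbb E[g_-;R\cap S^\varepsilon]+\rho\ln(e/\rho)$.*

A principal who simply accepts a set $S\subseteq P$ lets in everyone within distance $K$ of it. Part (i) replaces $K$ by $\varepsilon=K\sqrt{8\ln(1/(\theta\delta))/d}$, apart from a mass $\delta\ln(e/\delta)$ of agents, however irregular $S$ is.

When $\theta_f>0$ almost everywhere on $R$, the inequality of [1] is the limiting case $\varepsilon\uparrow2K$, followed by $\theta\downarrow0$. In that limit the error is at most $\mathbb E[g_-;R]\le\Gamma$.

The proof scatters random landmarks in $\mathbb R^d$ and accepts midpoints between desirable agents and landmarks. A desirable agent can use a landmark at distance up to $2K$. An agent that is $\varepsilon$-far from all desirable ones needs a landmark within $\sqrt{4K^2-\varepsilon^2}$, and in high dimension such landmarks are rare. Randomness is used only to prove existence. The resulting rule is deterministic and public.

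**Lemma 3.2.** *Let $\lambda:\mathbb R^d\to[0,\infty)$ be bounded and lower semicontinuous. Let $\xi\in[0,2K]$ be a random variable with $\Pr[\xi\ge u]=(1-u^2/(4K^2))^{d/2}$. There is a random countable set $A\subseteq P$ such that, for every $x\in\mathcal X$,*
$$\Pr[x\notin W(A)]\le e^{-\theta_f(x)\lambda(x)},\qquad \Pr[x\in W(A)]\le\mathbb E_\xi\sup_{x'\in B(x,\xi)}\lambda(x').$$

*Proof.* Let $\Pi$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $dp\,dt/\operatorname{vol}B(0,2K)$. A region of intensity $M$ contains a point of $\Pi$ with probability $1-e^{-M}\le M$. Define
$$O=\{z:\ \text{some }(p,t)\in\Pi\text{ has }\|z-p\|<K\text{ and }t<\lambda(2z-p)\}.$$
This set is open by lower semicontinuity. Fix a countable dense subset $P_0$ of $P$, and let $A=O\cap P_0$. Since $P_0$ is countable, the event $x\in W(A)$ is jointly measurable in $x$ and $\Pi$.

For the first bound, consider the pairs $(p,t)$ such that $t<\lambda(x)$ and the midpoint $z=(x+p)/2$ lies in $P$ with $\|z-x\|<K$. They form a region of intensity
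$$\frac{2^d\operatorname{vol}(P\cap B(x,K))\,\lambda(x)}{\operatorname{vol}B(0,2K)}=\theta_f(x)\lambda(x).$$
If $\Pi$ contains such a pair, then $z\in O\cap P$. Points of $P_0$ close enough to $z$ lie in $O$ and within distance $K$ of $x$, so $x$ wins.

For the second bound, suppose that $z\in A$ and $\|x-z\|\le K$. Let $(p,t)$ be a pair that puts $z$ in $O$, and set $x'=2z-p$. Then $x-p=(x-z)+(z-p)$ and $x-x'=(x-z)-(z-p)$. The parallelogram law gives
$$\|x-p\|^2+\|x-x'\|^2=2\|x-z\|^2+2\|z-p\|^2\le4K^2.\tag{4}$$
So $\Pi$ has a point in the region where $p\in B(x,2K)$ and $t$ is below the supremum of $\lambda$ on $B\big(x,\sqrt{4K^2-\|x-p\|^2}\big)$. For $p$ uniform in $B(x,2K)$, this radius has the law of $\xi$. The intensity of the region is therefore the stated expectation. ∎

*Proof of Theorem 3.1.* (i) For $0<\iota<\varepsilon$, apply Lemma 3.2 with $\lambda=\theta^{-1}\ln(1/\rho)\,\mathbf 1_{S^\iota}$. An agent in $S$ fails to win with probability at most $\rho$. An agent outside $S^\varepsilon$ wins with probability at most
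$$\theta^{-1}\ln(1/\rho)\Pr[\xi\ge\varepsilon-\iota],$$
which tends to $\rho\ln(1/\rho)$ as $\iota\to0$.

These two groups of agents are disjoint, and $\max\{\rho,\rho\ln(1/\rho)\}<\rho\ln(e/\rho)$. By Fubini's theorem, for small $\iota$ some realization of $A$ satisfies (3) strictly. A large enough finite subset of it then satisfies (3).

(ii) The upper bound was shown above. For the lower bound, take $A$ from (i) and apply (1) with $V=V_\theta$. Since $|g|\le1$ and $W(A)\subseteq R$,
$$L(A)\le L_{V_\theta}+\mathbb E[g_-;R\cap S^\varepsilon]+\rho\ln(e/\rho).$$
Finally, $V_\theta\subseteq R$ gives $L_{V_\theta}=L_R+\mathbb E[g_+;R\setminus V_\theta]$. ∎

**Remark 3.1.** The Euclidean structure enters only through (4). For a norm with modulus of convexity $\omega$, that step becomes
$$\|x-x'\|\ge\varepsilon\ \Longrightarrow\ \|x-p\|\le2K\big(1-\omega(\varepsilon/K)\big).$$
Since $\omega$ is continuous on $[0,2)$, Theorem 3.1 then holds with $\rho=\theta^{-1}(1-\omega(\varepsilon/K))^d$. Some condition on the norm is needed for decay in $d$. In $\ell_\infty$ with $\varepsilon\le K$, whenever the origin wins, so does one of $\pm\varepsilon e_1$.

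Similarly, if agents have Euclidean reaches that vary in $[K,K']$, part (i) holds with $\rho=\theta^{-1}\big((2K^2+2K'^2-\varepsilon^2)/(4K^2)\big)^{d/2}$.

### 3.3 Comparison of Optimal Losses: Strategic vs. Truthful

We now bound the harm $H(f)$, beginning with separated classes.

**Corollary 3.1.** *Suppose $x\in S_y$ almost surely, where $S_0,S_1\subseteq\mathcal X$ are Borel sets at distance at least $\varepsilon\in(0,2K)$. Let $f$ be $\theta$-thick, let $c\le l_{10}$, and assume (2). Then some abstention function has loss at most $L_{\rm tr}(f)+\rho\ln(e/\rho)$. Under it, the agents with $y=0$ who manipulate have mass at most $\rho\ln(e/\rho)$.*

*Proof.* Almost everywhere, $g\ge0$ on $S_1$ and $g\le0$ on $S_0$. Apply (3) to $S=S_1\cap V_\theta$, note that $S_0\cap S^\varepsilon=\emptyset$, and use (1) with $V=P$. ∎

In the one-dimensional example of [1], deterrence fails once manipulation is cheap. Here it persists while $K$ is small compared with $\varepsilon\sqrt d$. For instance, let $\theta=\frac12$ and $d=10^4$, and let agents move ten times the distance between the classes. The harm is then below $10^{-4}$.

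For overlapping classes, put $c_0=l_{01}l_{10}/(l_{01}+l_{10})$, which is $\frac12$ for the 0–1 loss. The range $c\le c_0$ is the usual one, since for larger $c$ abstaining always costs more than the better of the two predictions.

**Theorem 3.2.** *Let $c\le c_0$ and let $\eta$ be $\Lambda$-Lipschitz, $\Lambda>0$. For every $f$, every $\mu$ and every $\theta\in(0,1]$,*
$$L^*(f)\le L_{V_\theta}+\frac{2\Lambda K}{\sqrt d}\Big(1+\sqrt{2\ln(1/\theta)}\Big).\tag{5}$$
*If $f$ is $\theta$-thick, then $H(f)\le4\Psi$, where*
$$\Psi=\min\Big\{1,\ \Lambda K,\ \Lambda K\sqrt{\ln(e/\theta)/d}\Big\}.$$
*If $f$ is $\frac12$-thick, and in particular if $f$ is linear on $\mathbb R^d$, then $H(f)\le5\Lambda K/\sqrt d$.*

The classifier need not be accurate, and nothing is assumed about the feature distribution. The harm tends to zero even if the reach grows with the dimension, provided $\Lambda K=o(\sqrt d)$ and $\theta$ is fixed.

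Smoother posteriors allow a faster rate. For $\alpha\in(0,2]$ and $\Lambda>0$, call $\eta:\mathbb R^d\to[0,1]$ *$(\alpha,\Lambda)$-smooth* if for each $x$ there is a vector $v_x$ with
$$|\eta(z)-\eta(x)-\langle v_x,z-x\rangle|\le\Lambda\|z-x\|^\alpha\quad\text{for all }z.\tag{6}$$
A positive decision is strictly the best of the three options exactly when $\eta$ exceeds
$$\tau=\max\{1-c/l_{10},\ l_{10}/(l_{01}+l_{10})\}.$$
The optimal truthful loss over all pairs $(f,r)$ is Chow's risk $L_{\rm Chow}=\mathbb E\min(a,b,c)$.

**Theorem 3.3.** *Let $\mathcal X=\mathbb R^d$, let $\eta$ be $(\alpha,\Lambda)$-smooth, and let $\mu$ be arbitrary.*

*(i) If $c\le c_0$ and $f=1$ on $\{\eta>\tau-\Lambda K^\alpha\}$, then $0\le H(f)\le14\Lambda(K/\sqrt d)^\alpha$.*

*(ii) For every $c\in[0,1]$ and every $K$,*
$$0\le\inf_{f,r}L(f,r)-L_{\rm Chow}\le14\Lambda(K/\sqrt d)^\alpha.$$

Under the 0–1 loss, part (i) covers the Bayes classifier whenever $\Lambda K^\alpha\le\frac12-c$. Part (ii) bounds the value of the joint problem formulated in [1, Section 2]. For $c=1$ the rule in its proof never needs to abstain. The same bound therefore holds for the gap between the strategic and the ordinary Bayes risk in the model of [9,16] with Euclidean cost.

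## 4 Case Study: Linear Classifiers in $d$ Dimensions

We turn to the setting left open in [1]. Let $\mathcal X=\mathbb R^d$, take the 0–1 loss with $c\le\frac12$, and let $f(x)=\mathbf 1\{\langle w,x\rangle\ge w_0\}$.

One case is settled by the known shift [9,15]. Suppose $\{\eta>\tau\}=\{\langle v,x\rangle>t\}$ for a unit vector $v$, as happens for two Gaussian classes with a common covariance, and suppose $\langle v,w\rangle\ge0$. Accept $P\cap\{\langle v,z\rangle\ge t+K\}$. Every $x\in P$ with $\eta(x)>\tau$ wins through $x+Kv$, and no agent with $\eta(x)<\tau$ wins. By (1), $H(f)\le0$.

If a class has several components, the desirable region can be curved or disconnected, and no shift need implement it. Theorem 3.2 still applies.

**Proposition 4.1.** *Let each class be a finite mixture of Gaussians, all with the same nonsingular covariance $\Sigma$. Let $\Delta=\max\|\Sigma^{-1}(u_1-u_0)\|$, where $u_y$ ranges over the component means of class $y$. Then every linear classifier has $H(f)\le5\Delta K/(4\sqrt d)$.*

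The next result covers a multi-dimensional, nonlinear version of the noise model simulated in [1, Section 5].

**Proposition 4.2.** *Let $y=\mathbf 1\{\varphi(x)+\sigma Z>0\}$, where $\sigma>0$, $\varphi$ is $1$-Lipschitz, and $Z$ is standard normal and independent of $x$. For every feature distribution and every linear classifier, $H(f)\le2K/(\sigma\sqrt d)$.*

## 5 Lower Bounds

Our lower bounds place one desirable agent among undesirable ones, in the spirit of the example of limited accuracy in [16]. We measure how many of them must be let in along with it.

**Theorem 5.1.** *Take $\mathcal X=\mathbb R^d$, the 0–1 loss and $c=\frac14$. For all $d\ge2$ and $K,\Lambda>0$, the following hold.*

*(i) For every $\varepsilon\in(0,K]$, there is an instance of Corollary 3.1 with $\theta=1$ and $H(f)\ge\rho/\big(112\sqrt{\ln(e/\rho)}\big)$.*

*(ii) For every $\alpha\in(0,2]$, there is a distribution with an $(\alpha,\Lambda)$-smooth posterior such that*
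$$H(f)\ge\tfrac1{800}\min\{1,\Lambda(K/\sqrt d)^\alpha\}$$
*for every $f$ with $f(0)=1$. The same bound holds for $\inf_{f,r}L(f,r)-L_{\rm Chow}$. For $\alpha=1$ the posterior is $\Lambda$-Lipschitz.*

*(iii) For every $\theta\in(0,1]$, there are a distribution with a $\Lambda$-Lipschitz posterior and a $\theta$-thick classifier with $H(f)\ge\Psi/2000$.*

*(iv) There is a distribution with a $\Lambda$-Lipschitz posterior such that, for its Bayes classifier $f$, every acceptance set $A$ that is a superlevel set of $\eta$ has*
$$L(A)\ge L_{\rm tr}(f)+\tfrac1{44}\min\{1,\Lambda K\}.$$

By (iii) and Theorem 3.2, the worst-case harm is $\Theta(\Psi)$, uniformly in $d$, $K$, $\Lambda$ and $\theta$. In particular, the dependence on thickness cannot be removed.

Part (iv) covers no abstention, Chow's rule, and every threshold on the posterior. When $\Lambda K\le1$, their worst-case harm exceeds the optimal one by a factor of order $\sqrt d$. To do better, the principal must abstain even on the input about which it is most confident.

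## 6 Conclusion

We strengthened the guarantee that abstention does no damage to a two-sided estimate of its benefit. With Euclidean costs and a classifier that is not too thin, abstention reduces the agents' effective reach from $K$ to about $K/\sqrt d$. The resulting Lipschitz and Hölder rates are optimal up to constants.

These results concern the value of the game. The acceptance sets may be very large, and we do not give an efficient way to compute or learn them. They also require qualified agents to pay for manipulation, which is a social cost in the sense of [13]. It remains open how much of the gain survives when that cost is constrained.

## A Supplement to Section 3

We first relate $g$ to $\eta$. Let $g^0=\min(b,c)-a\le g$. As a function of $\eta$, it is increasing and $2$-Lipschitz, and it vanishes at $\tau$. Hence
$$g^0_+\le2(\eta-\tau)_+,\qquad g_-\le g^0_-\le2(\tau-\eta)_+.\tag{7}$$

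Now let $c\le c_0$, so that $\tau=1-c/l_{10}$. Since $m\le c$, we have $g\le c-a=l_{10}(\eta-\tau)$. Therefore
$$g_+\le(\eta-\tau)_+.\tag{8}$$

### A.1 Proof of Theorem 3.2

A real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant [12]. Extend $\eta$ in this way and truncate it to $[0,1]$. Put
$$s=\frac{2\Lambda K}{\sqrt d},\qquad t_0=s\sqrt{2\ln(1/\theta)},\qquad\lambda=\frac{(\eta-\tau-t_0)_+}{2s\theta},$$
and take $A$ from Lemma 3.2. The law of $\xi$ gives $\Pr[\Lambda\xi\ge u]\le e^{-u^2/(2s^2)}$ for $u\ge0$.

If $x\in V_\theta$ and $\eta(x)=\tau+t$ with $t>0$, then by (8),
$$g_+(x)\Pr[x\notin W(A)]\le t\,e^{-(t-t_0)_+/(2s)}\le t_0+2s/e\le t_0+s.$$

If $\eta(x)=\tau-t$ with $t>0$, then
$$\begin{aligned}\Pr[x\in W(A)]&\le\frac{\mathbb E(\Lambda\xi-t-t_0)_+}{2s\theta}\le\frac1{2s\theta}\int_t^\infty e^{-(u+t_0)^2/(2s^2)}\,du\\&\le\frac1{2s}\int_t^\infty\frac ut\,e^{-u^2/(2s^2)}\,du\le\frac s{2t}.\end{aligned}$$
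The third inequality uses $e^{-t_0^2/(2s^2)}=\theta$. By (7), $g_-(x)\Pr[x\in W(A)]\le s$.

The two cases are disjoint, and no other agent contributes to the right side of (1) with $V=V_\theta$. Averaging (1) over $A$ gives $L^*(f)\le L_{V_\theta}+t_0+s$, which is (5).

If $f$ is $\theta$-thick, then $L_{V_\theta}\le L_P=L_{\rm tr}(f)$. The inequality $1+\sqrt{2u}\le\sqrt{3(1+u)}$ then gives $H(f)\le4\Lambda K\sqrt{\ln(e/\theta)/d}$. For $\theta=\frac12$, the constant in (5) is $2(1+\sqrt{2\ln2})<5$.

Two terms of $\Psi$ remain. The bound $H(f)\le1$ is trivial. For the other, let $A$ be a countable dense subset of $P\cap\{\eta>\tau\}$. Every agent in $P\cap\{\eta>\tau\}$ wins, and every winner has $\eta>\tau-\Lambda K$. By (1), (7) and (8), $H(f)\le2\Lambda K$. ∎

### A.2 Proof of Theorem 3.3

A superlevel set of a semiconvex function contains a large ball wherever the gradient is large; see [4] for background. We add to $\eta$ a random function that has a large gradient but fluctuates very little.

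Put $h=K/\sqrt d$, $\delta=\Lambda h^\alpha$ and $\beta=\delta/h^2$, so that $\beta K^2=\delta d$. Since $u^\alpha\le1+u^2$ for $u\ge0$, (6) implies
$$\eta(x')\ge\eta(x)+\langle v_x,x'-x\rangle-\beta\|x'-x\|^2-\delta.\tag{9}$$
Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $1/\operatorname{vol}B(0,2K)$. Define
$$F_p(x)=\eta(x)-\tau+\beta\big(4K^2-\|x-p\|^2\big),\qquad F=\max_{p\in\Pi}F_p.$$
The function $F$ is continuous, because $\eta$ and the distance to $\Pi$ are. So the set
$$O=\Big\{z:\ \eta(z)>\tau-\Lambda K^\alpha\ \text{ and }\ \min_{B(z,K)}F>0\Big\}$$
is open. Let $A=O\cap\mathbb Q^d$.

**Agents with $\eta(x)=\tau-t$, $t>0$.** If $x$ wins, then $F(x)>0$, so some $p\in\Pi$ has $\|x-p\|^2<4K^2-t/\beta$. Hence
$$t\Pr[x\in W(A)]\le t\Big(1-\frac t{4\delta d}\Big)_+^{d/2}\le te^{-t/(8\delta)}\le8\delta/e<7\delta.\tag{10}$$

**Agents with $\eta(x)=\tau+t$, $t>\delta$.** Suppose some $p\in\Pi$ satisfies
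$$4K^2\le\|p-x\|^2<4K^2+(t-\delta)/\beta,\qquad\langle v_x,p-x\rangle\ge0.\tag{11}$$
We claim that $x$ wins. First, $F_p(x)>\delta$. Let $w=v_x+2\beta(p-x)$. By (11), $\|w\|\ge4\beta K$ and $\langle v_x,w\rangle\ge0$. By (9), for every $x'$,
$$F_p(x')\ge F_p(x)-\delta+\langle w,x'-x\rangle-2\beta\|x'-x\|^2.$$
Set $z=x+Kw/\|w\|$. For $x'\in B(z,K)$, expanding $\|x'-z\|^2\le K^2$ gives
$$\langle w,x'-x\rangle\ge\frac{\|w\|}{2K}\|x'-x\|^2\ge2\beta\|x'-x\|^2.$$
So $F\ge F_p>0$ on $B(z,K)$. Also, (6) and $\langle v_x,w\rangle\ge0$ give $\eta(z)\ge\eta(x)-\Lambda K^\alpha>\tau-\Lambda K^\alpha$. Thus $z\in O$. Since $O$ is open, it contains a rational point at distance less than $K$ from $x$. This proves the claim.

By Bernoulli's inequality and $d\ge2$, the region (11) has intensity at least
$$\frac12\Big[\Big(1+\frac{t-\delta}{4\delta d}\Big)^{d/2}-1\Big]\ge\frac{t-\delta}{16\delta}.$$
Therefore, for every $t>0$, including the trivial range $t\le\delta$,
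$$t\Pr[x\notin W(A)]\le te^{-(t-\delta)_+/(16\delta)}\le\delta+16\delta/e<7\delta.\tag{12}$$

**Part (i).** The hypothesis on $f$ gives $A\subseteq P$. Average (1) with $V=P$, and use (7), (8), (10) and (12). This gives $H(f)\le14\delta$. By (8), $g_+$ vanishes off $P$, so $L^*(f)\ge L_R=L_P$ and $H(f)\ge0$.

**Part (ii).** Each agent costs at least $\min(a,b,c)$, which gives the lower bound. For the upper bound, take $f=\mathbf 1_A$ and abstain exactly at the points outside $A$ where $b>c$. Winners cost $a$, and all other agents cost $\min(b,c)$. So
$$L(f,r)-L_{\rm Chow}=\mathbb E[g^0_+;\mathcal X\setminus W(A)]+\mathbb E[g^0_-;W(A)].$$
By (7), (10) and (12), the mean of the right side over $\Pi$ is at most $14\delta$. ∎

## B Supplement to Section 4

### B.1 Proof of Proposition 4.1

Let $p_y$ be the density of class $y$. Then $\nabla\ln p_y(x)=\Sigma^{-1}(\bar u_y(x)-x)$, where $\bar u_y(x)$ is a convex combination of the component means of that class. Hence
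$$\nabla\eta=\eta(1-\eta)\,\Sigma^{-1}(\bar u_1-\bar u_0),$$
which has norm at most $\Delta/4$. Apply Theorem 3.2. ∎

### B.2 Proof of Proposition 4.2

Here $\eta=\Phi(\varphi/\sigma)$, where $\Phi$ is the standard normal distribution function. Its Lipschitz constant is at most $1/(\sigma\sqrt{2\pi})$. Apply Theorem 3.2 and note that $5/\sqrt{2\pi}<2$. ∎

## C Supplement to Section 5

### C.1 An Estimate for Spherical Caps

Estimates of the following kind are standard. We include a proof to fix the constant.

**Lemma C.1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. For $0<t\le\frac12$ and $q=(1-t^2)^{n/2}$,*
$$\Pr[u_1\ge t]\ge\frac q{14\sqrt{\ln(e/q)}}.$$

*Proof.* Write $(u_1,u_2)=\zeta(\cos\phi,\sin\phi)$. The angle $\phi$ is uniform on $(-\pi,\pi]$ and independent of $\zeta$. For $0\le s<1$,
$$\Pr[\zeta\ge s]=(1-s^2)^{(n-2)/2}\ge(1-s^2)^{n/2}.$$
Let $\ell=\ln(e/q)\ge1+nt^2/2$. Since $\arctan s\ge\pi s/4$ on $[0,1]$, the event $|\phi|\le\arctan\sqrt{3/(8\ell)}$ has probability at least $\frac14\sqrt{3/(8\ell)}$. On this event,
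$$1-\frac{t^2}{\cos^2\phi}=1-t^2-t^2\tan^2\phi\ge(1-t^2)\Big(1-\frac{t^2}{2\ell}\Big)\ge(1-t^2)\Big(1-\frac1n\Big).$$
Given such an angle, $u_1\ge t$ has probability at least $q(1-1/n)^{n/2}\ge q/2$. Finally, $\frac18\sqrt{3/8}>\frac1{14}$. ∎

### C.2 Proof of Theorem 5.1

**A common bound.** Every instance has $\mu=\frac12\delta_0+\frac12\nu$, where $\delta_0$ is the point mass at the origin. For some $\Delta>0$, it has $\eta(0)\ge\frac34+\Delta$, and $\eta\le\frac34-\Delta$ on the support of $\nu$. If $f(0)=1$, then $g(0)\ge\Delta$, and $g\le-\Delta$ on that support.

Suppose that $0\in W(A)$ implies $\nu(W(A))\ge\kappa$, where $\kappa\le1$. Then Lemma 3.1 gives
$$L(A)-L_{\rm tr}(f)=\tfrac12g(0)\,\mathbf 1\{0\notin W(A)\}+\mathbb E[g_-;W(A)]\ge\kappa\Delta/2.\tag{13}$$

**The sphere.** Let $\nu_\varepsilon$ be uniform on the sphere of radius $\varepsilon\le K$ about the origin. If the origin wins, some accepted $z$ lies on the segment from $0$ to $Kv$, for a unit vector $v$. If $u$ is a unit vector with $\langle u,v\rangle\ge\varepsilon/(2K)$, then $\varepsilon u$ is within distance $K$ of both endpoints, and hence of $z$. By Lemma C.1, for $\nu=\nu_\varepsilon$ we may take
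$$\kappa=\frac q{14\sqrt{\ln(e/q)}},\qquad q=\Big(1-\frac{\varepsilon^2}{4K^2}\Big)^{d/2}.\tag{14}$$

**The posterior.** Let $\psi(x)=e^{-\|x\|^2/2}$ and $M=\min\{1,\Lambda\varepsilon^\alpha\}$, and define
$$\eta_{\varepsilon,\alpha}(x)=\frac34+\frac M4\Big(\psi(x/\varepsilon)-\frac45\Big)\in[0.55,0.8].$$
The function $\psi$ takes values in $[0,1]$, and its gradient and Hessian have norm at most $1$. Over a distance $s$, its increment is at most $\min(1,s)\le s^\alpha$ when $\alpha\le1$. Its first-order Taylor remainder is at most $\min(2s,s^2/2)\le2s^\alpha$ when $1<\alpha\le2$.

Thus $\eta_{\varepsilon,\alpha}$ is $(\alpha,\Lambda)$-smooth, and $\eta_{\varepsilon,1}$ is $\Lambda$-Lipschitz. Since $\frac45-e^{-1/2}>0.19$, we may take $\Delta=M/22$ whenever $\nu$ is supported on $\{\|x\|=\varepsilon\}$.

**Part (i).** Take $\nu=\nu_\varepsilon$ and $f\equiv1$, with label $1$ at the origin and label $0$ on the sphere. Apply (13) and (14) with $\Delta=\frac14$ and $q=\rho$.

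**Part (ii).** Take $\varepsilon=K/\sqrt d$, $\nu=\nu_\varepsilon$ and $\eta=\eta_{\varepsilon,\alpha}$. Then $q\ge\frac78$, so $\kappa\ge\frac1{18}$. By (13), $H(f)\ge M/792$ whenever $f(0)=1$.

Here $b>c$ everywhere, so $m$ and $g$ do not depend on $f$. The classifier $f\equiv1$ permits every acceptance set, so it is optimal in the joint problem. It also has $L_{\rm tr}(f)=L_{\rm Chow}$. The joint bound follows.

**Part (iii).** If $\theta>e^{-4}$, then $\Psi\le\sqrt5\min\{1,\Lambda K/\sqrt d\}$. Part (ii) with $\alpha=1$ and $f\equiv1$ gives the claim, since $800\sqrt5<2000$.

If $\theta\le e^{-4}$, let $\varepsilon=K\min\{1,\sqrt{\ln(1/\theta)/d}\}$. Take $\eta=\eta_{\varepsilon,1}$, let $\nu$ be the point mass at $\varepsilon e_1$, and let $P=B(\varepsilon e_1,K)$. Then $f(0)=1$, and $\varepsilon e_1$ wins under every nonempty acceptance set. So (13) holds with $\kappa=1$, and
$$H(f)\ge M/44\ge\sqrt{4/5}\,\Psi/44.$$

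It remains to check that $f$ is $\theta$-thick. We have $\theta_f(\varepsilon e_1)=1$. The set $P\cap B(0,K)$ consists of two congruent caps, one of which is $B(0,K)\cap\{z_1\ge\varepsilon/2\}$. A uniform point in the unit ball of $\mathbb R^d$ has the law of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$.

Apply Lemma C.1 with $n=d+2$ and $t=\varepsilon/(2K)\le\frac12$. Then $q\ge(1-t^2)^d\ge e^{-4dt^2/3}$. Since $\ln(e/q)\le1/q$,
$$\theta_f(0)\ge\frac{q^{3/2}}7\ge\frac{e^{-2dt^2}}7\ge\frac{\sqrt\theta}7\ge\theta,$$
where the last step uses $\sqrt\theta\le e^{-2}<\frac17$.

**Part (iv).** Take $\varepsilon=K$, $\nu=\nu_K$ and $\eta=\eta_{K,1}$. The Bayes classifier is $f\equiv1$. The posterior is largest at the origin, so every nonempty superlevel set contains the origin and lets the whole sphere win. Hence (13) holds with $\kappa=1$ and $\Delta=\min\{1,\Lambda K\}/22$. ∎
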